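\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tO}{\widetilde O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}

\title{\sc How the combat law governs\\ the cost of nearly optimal allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Slav\'ik and \v{S}v\'igler proved that maximizing enemy losses over $n$
battlefields is NP-hard in every power-law combat model with effective
exponents $A,B\ge1$, $(A,B)\ne(1,1)$. We study how the cost of solving this
problem to relative accuracy $\varepsilon$ depends on the model. We give a
randomized algorithm using $\tO(n+\varepsilon^{-\theta})$ operations, where
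$\theta=\min\{1+B/2,\rho\}$ in general and $\theta=\min\{B,\rho\}$ when all
battlefields have the same exchange ratio. Here $\rho<2$ is an exponent for
$(\min,+)$-convolution. The exponent $A$ of the allocating army affects
only constants. Conversely, an improvement of $1+B/2$ or $B$ would give the
same improvement for testing $(\min,+)$-convolutions with bounded
differences or bounded entries, respectively. In the mixed combat model,
the known NP-hard instances can be approximated in near-linear time for the
regular army, whereas those for the guerrillas encode convolution problems
for which only nearly quadratic algorithms are known.
\end{abstract}

\section{Introduction}

Are some laws of combat harder to plan for than others?
Slav\'ik and \v{S}v\'igler~\cite{SS} consider an army that is divided among
$n$ independent battlefields so as to maximize the losses of its opponent.
Their main examples form a power-law family with two effective exponents:
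$A$ for the allocating army and $B$ for the enemy. Every strictly convex
member of the family is NP-hard, so this classification does not
distinguish between them. Differences appear when we ask for a fraction
$1-\varepsilon$ of the maximal losses.

Our main result is that such an allocation can be found using
\[
 \tO\bigl(n+\varepsilon^{-1-B/2}\bigr)
\]
operations. If the ratio of the enemy force to the force needed to
eliminate it is the same on all battlefields, as in the NP-hard instances
of~\cite{SS}, the bound improves to
\[
 \tO\bigl(n+\varepsilon^{-B}\bigr).
\]
In both cases, the exponent may also be replaced by that of general
$(\min,+)$-convolution. The reason for the appearance of $B$ is that
falling short of victory by a fraction $\delta$ of the required force
spares a fraction of order $\delta^{1/B}$ of the enemy. Losses can
therefore be counted with precision $\varepsilon$, while own units have to
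be counted with precision $\varepsilon^B$.

We also prove a converse. The ability to distinguish force sizes at scale
$\varepsilon^B$ can be used to test $(\min,+)$-convolutions of length
$N\approx1/\varepsilon$ whose consecutive differences, or whose entries,
are bounded by $N^{B-1}$. The standard algorithms for these two problems
have exponents $1+B/2$ and $B$. The converse is a reduction; we do not
claim an unconditional lower bound.

Section~\ref{sec:setting} describes the problem and two properties of its
loss functions. Section~\ref{sec:algorithm} develops the algorithm, and
Section~\ref{sec:hardness} proves the converse. The classical models are
compared in Section~\ref{sec:applications}.

We finish this section by discussing earlier work. The exact algorithm
in~\cite{SS} takes $O(n^2R)$ operations for an integer force size $R$ and
integer thresholds. Levi, Perakis, and Romero~\cite{LPR} obtain
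constant-factor approximations for knapsack problems with convex
utilities. Fully polynomial approximation schemes for knapsack problems
with penalized fractional items or two-piece convex utilities appear
in~\cite{MMPP,Kovalev,GPM}. We know of no earlier result relating the
exponent of such a scheme to the shape of the utilities.

The closest results concern indivisible items. Bringmann and
Nakos~\cite{BN} connect the approximation of Subset Sum with
$(\min,+)$-convolution. Chen, Lian, Mao, and Zhang~\cite{CLMZ24}
approximate Subset Sum in time $\tO(n+1/\varepsilon)$ if the capacity may
be exceeded by a factor $1+\varepsilon$. In~\cite{CLMZ26}, they approximate
0--1 Knapsack with the exponent of $(\min,+)$-convolution, and with
exponent $3/2+o(1)$ if the same excess is permitted. With the smaller
excess $\varepsilon^B$ needed here, the latter exponent becomes $3B/2$. We
lower it to $1+B/2$ (Remark~\ref{rem:knapsack}), and we show that the
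continuous part of the allocation problem costs only logarithmic factors.

Several ingredients are borrowed. The alternative between small sumsets
and densely spaced subset sums comes from~\cite{CLMZ24}. Exchanges along
the efficiency order were used in~\cite{Jin,DJM,CLMZ26}, and two-level
color coding is due to Bringmann~\cite{Bringmann}. Our merging procedure
adapts the monotone convolution algorithms of~\cite{CDXZ,BDP} to sparse
inputs. This adaptation allows each merge to choose its own precision, and
a pigeonhole argument then replaces the theorems on arithmetic
progressions used in~\cite{CLMZ24,CLMZ26}. Encodings of convolutions by
knapsack items go back to~\cite{CMWW,KPS,BN}. The additional task in
Section~\ref{sec:hardness} is to control partially saturated battlefields,
and this is where $B$ enters.

\section{Approximate allocation under power-law losses}
\label{sec:setting}

\subsection{Setting and computational model}

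Fix $A,B\ge1$. In the power-law model, combat between a red and a green
force conserves $\frac rAR(t)^A-\frac gBG(t)^B$, where $r,g>0$ may depend
on the battlefield. Let $G_i>0$ be the green force on battlefield $i$, and
let $R_i^*>0$ be its saturation threshold, that is, the least red force
that eliminates it. By \cite[Section~5.1]{SS}, an allocation
$x\in[0,R_i^*]$ inflicts the losses
\[
 k_i(x)=G_i\,\varphi(x/R_i^*),\qquad
 \varphi(t)=1-(1-t^A)^{1/B}.
\]
Every positive pair $(G_i,R_i^*)$ arises from a suitable ratio $r/g$. The
function $\varphi$ is convex on $[0,1]$, and strictly convex unless
$A=B=1$. For a red army of size $R>0$, the problem is to find
\begin{equation}\label{eq:problem}
 V=\max\Bigl\{\sum_{i=1}^nk_i(R_i):
 0\le R_i\le R_i^*,\ \sum_{i=1}^nR_i\le R\Bigr\}.
\end{equation}
A feasible allocation is \emph{$\varepsilon$-optimal} if its value is at
least $(1-\varepsilon)V$. By \cite[Section~3.1]{SS}, some optimal
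allocation has $0<R_i<R_i^*$ for at most one $i$ and uses exactly
$\min\{R,\sum_iR_i^*\}$ units.

We call $p_i=G_i$ the \emph{profit} and $w_i=R_i^*$ the \emph{weight} of
battlefield $i$, and write $p(S)$ and $w(S)$ for their sums over a set $S$.
An instance is \emph{uniform} if the exchange ratio $p_i/w_i$ does not
depend on $i$.

Arithmetic operations, comparisons, powers with fixed exponents, and
integer parts of polynomially bounded numbers have unit cost. Constants
may depend on $A$ and $B$, and $\tO$ hides powers of $\log(n/\varepsilon)$.
``With high probability'' means with failure probability at most any
prescribed power of $\varepsilon/n$.

We use two results on convolutions. First, the ordinary convolution of two
nonnegative integer vectors, with lengths and entries at most $U$ and
given by their nonzero entries, can be computed deterministically in
$O(K\operatorname{polylog}U)$ operations, where $K$ is the number of
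nonzero entries of the result~\cite{BFN}. We call this \emph{sparse
convolution}. By positional encoding, it also computes sumsets in
$\mathbb Z^2$, with multiplicities.

Second, the $(\min,+)$-convolution of sequences $a,b$ has the entries
$\min_{i+j=z}(a_i+b_j)$. Let $\rho\in(1,2]$ be any number such that it can
be computed in $O(L^\rho\operatorname{polylog}L)$ operations for sequences
of length $L$ with integer entries bounded by a polynomial in $L$. Alman
and Vassilevska Williams~\cite{AV} showed that $\rho<2$ is possible, and
one may take $\rho=1.961$ \cite[Appendix~B]{Zhou}. Put
\begin{equation}\label{eq:theta}
 \theta=
 \begin{cases}
  \min\{B,\rho\}&\text{for uniform instances},\\
  \min\{1+B/2,\rho\}&\text{otherwise}.
 \end{cases}
\end{equation}

\subsection{Two properties of the loss functions}

The first property allows us to repair an allocation that uses slightly
too many units.

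\begin{lemma}\label{lem:scaling}
For each $a\in(0,1]$, the quotient $\varphi^{-1}(av)/\varphi^{-1}(v)$ is
nondecreasing in $v\in(0,1]$. Moreover, for $\delta\in[0,1)$ and
$x\in[0,w_i]$,
\[
 k_i((1-\delta)x)\ge\bigl(1-(A\delta)^{1/B}\bigr)k_i(x).
\]
\end{lemma}

\begin{proof}
We have $\varphi^{-1}=\chi^{1/A}$, where $\chi(v)=1-(1-v)^B$. The function
\[
 \frac{\chi(v)}{v\chi'(v)}
 =\int_0^1\Bigl(\frac{1-sv}{1-v}\Bigr)^{B-1}\,{\mathrm d}s
\]
is nondecreasing on $(0,1)$. Hence
$a\chi'(av)/\chi(av)\ge\chi'(v)/\chi(v)$, which proves the first claim.
Comparison with $v=1$ gives
$\varphi^{-1}(av)\le\varphi^{-1}(a)\varphi^{-1}(v)$. Taking
$a=\varphi(1-\delta)$ and $v=\varphi(t)$, we obtain
$\varphi((1-\delta)t)\ge\varphi(1-\delta)\varphi(t)$. Finally,
$\varphi(1-\delta)\ge1-(A\delta)^{1/B}$ by Bernoulli's inequality.
\end{proof}

The second property allows us to consider many candidates for the
partially saturated battlefield at once. For $0<y\le p_i$, let
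$c_i(y)=w_i\varphi^{-1}(y/p_i)$ be the force needed to inflict the
losses $y$ on battlefield $i$. For $y>p_i$, let $c_i(y)=\infty$.

\begin{lemma}\label{lem:envelope}
Given a set $F$ of battlefields and $L$ positive loss levels, we can find
a minimizer of $c_i(y)$ over $i\in F$ for every given level $y$ using
$O((|F|+L)\log^2(|F|+L))$ operations.
\end{lemma}

\begin{proof}
Sort the levels, and number $F$ by nondecreasing profit. The levels at
which $c_i$ is finite form an initial segment. Split it into
$O(\log 2L)$ dyadic blocks and assign $i$ to each of them. For $i<j$, the
quotient $c_j/c_i$ is nondecreasing on $(0,p_i]$ by
Lemma~\ref{lem:scaling}. Thus, among the battlefields assigned to one
block, the least minimizing index is nonincreasing in $y$. Find it at the
middle level by a scan, and recurse on both halves of the block with the
corresponding ranges of indices. At the end, compare for each level the
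results of the blocks containing it.
\end{proof}

\section{Approximating enemy losses: merging, exchanges, and an algorithm}
\label{sec:algorithm}

Let $N=\tO(1/\varepsilon)$ be a power of two, to be chosen at the end of
this section, and put
\[
 \kappa=N^{1-B}\le1,\qquad \tau=N^{\theta-1}.
\]
A set $S$ of battlefields \emph{$e$-dominates} a set $I$ if
\[
 p(S)\ge p(I)-e,\qquad w(S)\le w(I)+\kappa e.
\]
The errors $e$ add under composition and under disjoint unions. A
\emph{list} is a family of subsets of a ground set. Its members are stored
with their exact profits and weights, and a union is represented by
pointers to its two parts.

\subsection{Merging lists}

For lists $\cL,\cL'$ on disjoint ground sets and a \emph{step} $\pi>0$, let
\[
 Z_\pi=\bigl\{\lfloor p(S)/\pi\rfloor+\lfloor p(S')/\pi\rfloor:
 S\in\cL,\ S'\in\cL'\bigr\}.
\]
The cost in the next lemma is proportional to the size of $Z_\pi$, which
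may be much smaller than its diameter.

\begin{lemma}\label{lem:merge}
Suppose that, within each list, profits and weights vary by at most
$\tO(N\pi)$. In the uniform case, suppose also that $w_i/p_i\le2$. Using
$\tO(|\cL|+|\cL'|+|Z_\pi|\tau)$ operations, we can find with high
probability a list of at most $|Z_\pi|$ unions $S\cup S'$, with $S\in\cL$
and $S'\in\cL'$, such that every union of this form is $2\pi$-dominated by
one of them.
\end{lemma}

\begin{proof}
Represent a set $S$ by the point
$(\lfloor p(S)/\pi\rfloor,\lfloor w(S)/(\kappa\pi)\rfloor)$. The
\emph{front} of a point set consists of its points $(x,y)$ for which it
contains no other point $(x',y')$ with $x'\ge x$ and $y'\le y$. Let
$\cP,\cQ$ be the fronts obtained from the two lists. On each of them, $y$
increases strictly with $x$. It suffices to find the front of $\cP+\cQ$
and one representation of each of its points.

After translation, the first coordinates lie in $[0,\tO(N)]$ and the
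second ones in $[0,M)$, where $M=\tO(N^B)$ is a power of two. Let
$K=|Z_\pi|=\tO(N)$. The set $Z$ of first coordinates of $\cP+\cQ$ is found
by sparse convolution, and $|\cP|,|\cQ|,|Z|\le K$. We give three ways of
computing the front.

\emph{(a) Using $\tO(KN^{B-1})$ operations in the uniform case.} The first
coordinate of a sum determines the profit of the union within $2\pi$, and
hence its weight within $4\pi$. Thus $|\cP+\cQ|=O(K/\kappa)$, and sparse
convolution computes the whole sumset.

\emph{(b) Using $\tO(KN^{\rho-1})$ operations.} If $K\le N^{\rho-1}$, try
all pairs. Otherwise, choose $q$ at random among the first
$O(K\log(nN))$ primes, with a constant so large that each $z\in Z$ is,
with probability at least $1/2$, the only element of $Z$ in its residue
class. Store the least second coordinate of $\cP$ in each residue class,
or $2M$ if the class is empty, and do the same for $\cQ$. One
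$(\min,+)$-convolution of length $\tO(K)$ with polynomially bounded
entries now gives the lowest point of $\cP+\cQ$ above every such isolated
$z$. Repeat $O(\log(nN))$ times.

\emph{(c) Using $\tO(K\sqrt M)=\tO(KN^{B/2})$ operations.} For $M\le8$, use
sparse convolution. Otherwise, for $z\in Z$, let $\Lambda(z)$ be the least
second coordinate of a point of $\cP+\cQ$ with first coordinate at least
$z$. Solve the problem recursively with every $y$ in $\cP$ and $\cQ$
replaced by $\lfloor y/2\rfloor$. The resulting function $\Lambda'$
satisfies $2\Lambda'\le\Lambda\le2\Lambda'+2$. Every point of the front
has the form $(z,\Lambda(z))$, so it remains to test $3|Z|$ candidates
$(z,t)$ for membership in $\cP+\cQ$.

Choose a random prime $q\in[\sqrt M,2\sqrt M]$. One sparse convolution
with $O(Kq)$ nonzero outputs counts, for all candidates, the pairs
$(x,y)\in\cP$, $(x',y')\in\cQ$ with $x+x'=z$ and $y+y'\equiv t\pmod q$. We
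must subtract the pairs with $y+y'\ne t$.

Fix a candidate. For an interval $U$, let $\cP_U$ and $\cQ_U$ be the sets
of first coordinates of the points of $\cP$ and $\cQ$ whose second
coordinates lie in $U$. Call a pair $(U,U')$ of dyadic integer intervals
of length $l$ \emph{relevant} if $\cP_U$ and $\cQ_{U'}$ are nonempty and
\[
 \min\cP_U+\min\cQ_{U'}\le z\le\max\cP_U+\max\cQ_{U'}.
\]
By strict monotonicity, at most one of the pairs $(U+al,U'+al)$,
$a\in\mathbb Z$, is relevant. Hence there are at most $2M/l$ relevant
pairs. Call a relevant pair \emph{suspicious} if $U+U'-t$ contains a
nonzero multiple of $q$. This set consists of fewer than $2l$ integers of
size $O(M)$, and each nonzero one has $O(1)$ prime divisors of size at
least $\sqrt M$. The expected number of suspicious pairs of length $l$ is
therefore
\[
 O\Bigl(\frac Ml\cdot\frac{l\log M}{\sqrt M}\Bigr)=O(\sqrt M\log M).
\]
The dyadic parents of a suspicious pair form a suspicious pair, so all of
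them are found by descending from $l=M$. Those with $l=1$ correspond
exactly to the pairs to be subtracted. This proves the bound in
expectation, and restarting overlong runs gives it with high probability.

Representations are recovered by the usual sampling argument
(cf.~\cite{BC}). For $\cP'\subseteq\cP$, a point of the front of $\cP+\cQ$
belongs to the front of $\cP'+\cQ$ precisely when it has a representation
using $\cP'$. Sample $\cP'$ at each rate $1,\frac12,\frac14,\dots$ down to
$1/(2K)$, repeating $O(\log(nN))$ times. With high probability, for every
point of the front, some sample contains exactly one of its possible first
summands. To read off the index of this summand, compute for each binary
digit the front obtained from the sampled points having that digit equal
to one. Every proposed representation is checked directly.
\end{proof}

\subsection{Structure of nearly optimal sets}

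In this subsection and the next, $X$ is a set of battlefields whose
profits and weights lie in $[1,2]$, after separate changes of the two
units. We number $X$ so that $\lambda_i=w_i/p_i$ is nondecreasing. Let
$m,u\ge1$ be powers of two with $mu=\tO(N)$. Our aim is to dominate the
subsets of $X$ having at most $m$ elements, with error $1/u$.

Call $Y\subseteq X$ \emph{rich} if the set
\begin{equation}\label{eq:rich}
 \{p(Y'):Y'\subseteq Y\}+[0,1/u]
\end{equation}
contains a closed interval of length $2$.

\begin{lemma}\label{lem:fill}
Let $Y$ be rich, let $D\subseteq X\setminus Y$, and let
$2|Y|\le t\le p(D)$. There are $Y'\subseteq Y$ and an initial segment $D'$
of $D$ such that $t-1/u\le p(Y'\cup D')\le t$.
\end{lemma}

\begin{proof}
Let $[a,a+2]$ be contained in \eqref{eq:rich}. Then $0\le a\le2|Y|\le t$.
As $D'$ grows, $t-p(D')$ decreases from $t$ to a nonpositive number in
steps of at most $2$. It therefore visits $[a,a+2]$.
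\end{proof}

Let the \emph{head} $X_0$ consist of the first $2m$ elements of $X$, or of
all elements if there are fewer. Put $\mu=\kappa/(mu)$, and divide the
remaining elements into $O(\log(nN))$ \emph{bands}
\[
 X_b=\{i>2m:2^{b-1}\mu\le\lambda_i-\lambda_{2m}+\mu<2^b\mu\},
 \qquad b\ge1.
\]

\begin{lemma}\label{lem:exchange}
Every $I\subseteq X$ with $|I|\le m$ is $\tO(1/u)$-dominated by a set
$J\subseteq X$ with the following properties:
\begin{enumerate}
\item[(i)] For $b\ge1$, we have $|J\cap X_b|\le m$, and
$|J\cap X_b|<4|Y|$ for every rich $Y\subseteq X_b$.
\item[(ii)] No rich $Y\subseteq X_0$ is both preceded by $7|Y|$ elements
of $X_0\setminus J$ and followed by $2|Y|$ elements of $X_0\cap J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w_i'=w_i$ on the head and $w_i'=w_i+\mu p_i$ on the bands. Starting
with $J=I$, we make exchanges that increase neither $p(J)$ nor $w'(J)$.
Suppose that $Y\subseteq X_b$ is rich and $|J\cap X_b|\ge4|Y|$. Let
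$t=p(J\cap X_b)\ge4|Y|$ and $D=X_0\setminus J$. Since
$p(J)\le2m\le p(X_0)$, we have $p(D)\ge t$. Replace $J\cap X_b$ by the set
$Y'\cup D'$ from Lemma~\ref{lem:fill}. With $c=2^{b-1}\mu$, we obtain
\[
 w'(Y'\cup D')\le\lambda_{2m}t+2c\,p(Y')
 \le(\lambda_{2m}+c)t\le w'(J\cap X_b).
\]
The exchange loses at most $1/u$ in profit, divides $|J\cap X_b|$ by at
least four, and does not affect other bands. Thus (i) holds after
$\tO(1)$ exchanges, and at that point
$w(J)\le w'(I)\le w(I)+2\kappa/u$.

It remains to modify $I_0=J\cap X_0$. Consider the sets
$J_0\subseteq X_0$ satisfying
\begin{equation}\label{eq:suffix}
 p(J_0)\ge p(I_0)-1/u,\qquad p(J_0\cap T)\le p(I_0\cap T)
\end{equation}
for every final segment $T$ of $X_0$. The set $I_0$ is one of them. Each
of them has $w(J_0)\le w(I_0)$, because, with $\lambda_0=0$,
\[
 w(J_0)=\sum_{s\in X_0}(\lambda_s-\lambda_{s-1})\,p(\{i\in J_0:i\ge s\}).
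\]
Choose the one minimizing $\sum_{i\in J_0}2^i$. We claim that it
satisfies~(ii).

Suppose that a rich set $Y$ of size $h$ violates (ii). Let $W$ consist of
$2h$ elements of $J_0$ following $Y$, and let $D$ consist of all elements
of $X_0\setminus J_0$ preceding $Y$. Put $J_1=J_0\setminus(Y\cup W)$ and
$t=p(I_0)-p(J_1)$. Then $2h\le t\le6h+1\le p(D)$, so
Lemma~\ref{lem:fill} gives a set $J_2=J_1\cup Y'\cup D'$ with
\[
 p(I_0)-1/u\le p(J_2)\le p(I_0).
\]
Let $T$ be a final segment. If $T$ meets $D'$, then $J_2$ contains
$X_0\setminus T$, and hence
$p(J_2\cap T)\le p(I_0)-p(X_0\setminus T)\le p(I_0\cap T)$. If $T$ misses
$D'$ but meets $Y$, then it contains $W$. Since $p(W)\ge2h\ge p(Y')$, we
get $p(J_2\cap T)\le p(J_0\cap T)$. If $T$ misses both sets, then
$J_2\cap T\subseteq J_0\cap T$. Thus $J_2$ satisfies \eqref{eq:suffix}.
The last element in which $J_0$ and $J_2$ differ lies in $W$, which
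contradicts the choice of $J_0$.
\end{proof}

\subsection{Lists for battlefields of comparable size}

Let $j\le m$ be a power of two. An \emph{adaptive merge of order $j$} has
two versions. The lower version keeps, in both input lists, the sets with
at most $3j$ elements. The upper version keeps the sets omitting at most
$3j$ elements of their ground set. In either version, we choose the least
\[
 \beta\in\{j/m,\,2j/m,\,4j/m,\dots,1\}
 \quad\text{such that}\quad |Z_{\beta/u}|\le70ju,
\]
and apply Lemma~\ref{lem:merge} with step $\beta/u$. The profits and the
weights of the unions vary by at most $12j$. Hence $\beta=1$ always
qualifies, and the lemma applies because $j/(\beta/u)\le mu$. Each value
of $\beta$ is tested by sparse convolution with a time limit. Apart from
reading the lists $\tO(1)$ times, the merge takes $\tO(ju\tau)$ operations.

A merge that is forced to use a coarse step certifies that there are many
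different subset sums.

\begin{lemma}\label{lem:rich}
Suppose that $\nu=\beta^{-1}\log_2(2u)$ adaptive merges of order $j$, on
pairwise disjoint ground sets, choose the same value $\beta>j/m$. Then the
union of these ground sets contains a rich set of size at most $12j\nu$.
\end{lemma}

\begin{proof}
Consider one of the merges and any $\ell\in[1/u,2]$. For
$\pi=\beta/(2u)$, we have $|Z_\pi|>70ju$. Choose one union for each
$z\in Z_\pi$; its profit lies in $[z\pi,(z+2)\pi)$. These profits are
covered by at most $14j/\ell$ intervals of length $\ell$, one of which
receives more than $5u\ell$ of the chosen unions. Two of these have
profits differing by a number $d$ with
\[
 \ell\ge d\ge(5u\ell-3)\pi\ge\beta\ell.
\]
Their symmetric difference has at most $12j$ elements, and it has two
subsets whose profits differ by $d$.

Start with $Y=\emptyset$ and $\ell=1/u$. If \eqref{eq:rich} contains an
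interval of length $\ell<2$, add to $Y$ such a symmetric difference from
an unused merge. Then \eqref{eq:rich} contains an interval of length
$\ell+d\ge(1+\beta)\ell$. Since $(1+\beta)^{1/\beta}\ge2$, the set $Y$ is
rich after at most $\nu$ steps.
\end{proof}

\begin{theorem}\label{thm:list}
Using $\tO(|X|+mu\tau)$ operations, we can construct a list $\cL(X,m)$ of
$\tO(mu)$ subsets of $X$, each with at most $3m$ elements, such that any
fixed $I\subseteq X$ with $|I|\le m$ is, with high probability,
$(1/u)$-dominated by a member of the list.
\end{theorem}

\begin{proof}
We may multiply $u$ by a power of $\log(nN)$. It therefore suffices to
obtain a total error $\tO(1/u)$, and we may assume that this bound is at
most $1$. Fix $J$ as in Lemma~\ref{lem:exchange}. It is used only in the
analysis.

\emph{The trees.} For the head, take a balanced binary tree whose leaves
are the elements of $X_0$ in their order. For a band, distribute its
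elements independently and uniformly among $m$ buckets, which form the
leaves of a complete binary tree. Let $H=\Theta(\log(nN))$ be a
sufficiently large power of two. For each bucket, make $H$ independent
trials, each distributing its elements at random among the $H^2$ leaves of
a further complete binary tree. With high probability, every bucket
contains at most $H$ elements of $J$. A trial then separates them with
probability at least $1/2$, so with high probability every bucket has a
trial that does so.

Let $X^v$ be the set of elements below a node $v$. Put $n_v=|X^v|$ in the
head tree and $n_v=H$ inside a trial. Above the buckets, let $n_v$ be $H$
times the number of buckets below $v$.

\emph{The lists.} The list of a leaf consists of its singletons and the
empty set. At an inner node $v$, apply to the lists of its children the
adaptive merges of all orders $j\le\min\{m,n_v\}$. Use both versions in
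the head tree and only the lower version elsewhere. The list of $v$
consists of all their outputs together with $\emptyset$ and $X^v$. The
list of a bucket is the union of the lists of its trials. Since
$\sum_vn_v=\tO(m)$, the cost is $\tO(|X|+mu\tau)$.

\emph{The sum of the steps.} For the analysis, retain one separating trial
in each bucket. Let $J^v=J\cap X^v$. Put
$d_v=\min\{|J^v|,|X^v\setminus J^v|\}$ in the head tree and $d_v=|J^v|$
elsewhere. An inner node is \emph{active} if $d_v>0$. At an active node,
let $j_v$ be the power of two with $j_v/2<d_v\le j_v$. Let $\beta_v$ be
the value chosen by the merge of order $j_v$, in the lower version if
$d_v=|J^v|$ and in the upper version otherwise. We claim that
\begin{equation}\label{eq:steps}
 \sum_{v\text{ active}}\beta_v=\tO(1).
\end{equation}

Fix one depth in one tree. At this depth $\sum j_v\le2m$, so the nodes
with $\beta_v=j_v/m$ contribute at most $2$. Next fix $j$ and
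$\beta>j/m$, let $q$ be the number of active nodes with
$(j_v,\beta_v)=(j,\beta)$, and put $\nu=\beta^{-1}\log_2(2u)$. In the tree
of a band $X_b$, if $q\ge\nu$, then Lemma~\ref{lem:rich} and property~(i)
give
\[
 qj/2<|J\cap X_b|<48j\nu,
\]
so $q<96\nu$. In the head tree, suppose that $q\ge217\nu$. Skip the first
$168\nu$ of these nodes, and apply Lemma~\ref{lem:rich} to the next $\nu$.
The resulting rich set has at most $12j\nu$ elements. It is preceded by
more than $84j\nu$ elements outside $J$ and followed by more than $24j\nu$
elements of $J$, contrary to~(ii). Hence $q\beta<217\log_2(2u)$ in all
cases. There are $\tO(1)$ choices of the tree, the depth, $j$, and
$\beta$, which proves \eqref{eq:steps}.

\emph{The error.} Let $e_v$ be the sum of $2\beta_{v'}/u$ over the active
nodes $v'$ in the subtree of $v$. By \eqref{eq:steps},
$e_v=\tO(1/u)$, and so $e_v\le1$. We show by induction that the list of
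$v$ contains a set that $e_v$-dominates $J^v$. At leaves and inactive
nodes, it contains $J^v$ itself. At an active node, let $S$ be the set
supplied by induction at a child $v'$. If $d_v=|J^v|$, then
\[
 |S|\le w(S)\le2j_v+1\le3j_v.
\]
Otherwise,
\[
 |X^{v'}\setminus S|\le p(X^{v'})-p(S)\le2j_v+1\le3j_v.
\]
Thus the merge defining $\beta_v$ keeps the sets supplied by both
children, and it adds an error of at most $2\beta_v/u$.

Finally, merge the $\tO(1)$ root lists successively with step $1/u$,
always discarding sets with more than $3m$ elements. Each of these merges
has $|Z_{1/u}|=O(mu)$. The sets approximating the parts of $J$ have weight
at most $w(I)+1\le3m$, so they are not discarded.
\end{proof}

\subsection{The approximation algorithm}

It remains to combine battlefields of different sizes and to find the
partially saturated one. Trying every battlefield for this role would cost
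a factor $n$. We search for it by descending a random tree.

\begin{theorem}\label{thm:main}
Fix $A,B\ge1$, and let $\theta$ be given by \eqref{eq:theta}. For
$\varepsilon\in(0,1/2]$, an $\varepsilon$-optimal allocation for
\eqref{eq:problem} can be found with high probability using
$\tO(n+\varepsilon^{-\theta})$ operations.
\end{theorem}

\begin{proof}
\emph{Normalization.} Let $P$ be the value of the fractional knapsack
problem with capacity $R$, weights $\bar w_i=\min\{w_i,R\}$, and profits
$k_i(\bar w_i)$. Convexity gives $V\le P$. The greedy solution consists of
a feasible allocation and a fraction of one item that is feasible by
itself, so $P\le2V$. Change both units so that $R=P=1$. Then
$1/2\le V\le1$, and $w_i/p_i\le1$ in the uniform case.

Set aside the \emph{oversized} battlefields, those with $w_i>1$. Each
remaining battlefield has $p_i\le1$. A set of them with weight at most $2$
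has profit at most $2$, since one half of it is a fractional solution.

Let $E=C_0\log^2(nN)/N$, where $C_0$ is a sufficiently large constant, and
let $\delta=\kappa E$. Our choice of $N$ will ensure that $AE<1/2$. We
generate \emph{candidates}, which are allocations of total size at most
$1+\delta$, and show that one of them has value at least $V-E$. Fix an
optimal allocation that saturates a set $I$ and partially saturates at
most one further battlefield $f$.

\emph{Groups.} Divide the battlefields that are not oversized into
$O(\log^2(nN))$ groups, each equipped with a list.
\begin{itemize}
\item The \emph{light} battlefields have $w_i\le\kappa/(nN)$. Their list
has one member, the whole group.
\item The \emph{small} battlefields are the remaining ones with
$p_i\le1/N$. Their list consists of the initial segments in the order of
nondecreasing $w_i/p_i$. Any subset is $(1/N)$-dominated by the longest
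initial segment that is not heavier.
\item The others are divided into \emph{classes} $C$ according to the
powers of two $s,s'$ with $p_i\in(s,2s]$ and $w_i\in(s',2s']$. Put
$\sigma=\max\{s,s'\}\in[1/N,1/2]$ and $u=\sigma N$. We apply
Theorem~\ref{thm:list} to subsets of $C$ in the units $s,s'$, so its error
is at most $1/N$ in the present units. We have $|I\cap C|\le1/\sigma$, and
the list of $C$ is $\cL(C,1/\sigma)$.
\end{itemize}
To \emph{combine} a collection of groups, merge their lists successively
with step $1/N$, always discarding sets of weight greater than $2$. This
takes $\tO(n+N\tau)$ operations. The result contains a set dominating the
part of $I$ in these groups with error $O(\log^2(nN)/N)$.

To \emph{complete} a list by a set $F$ of battlefields disjoint from its
ground set, apply Lemma~\ref{lem:envelope} to the levels
$1/N,2/N,\dots$ not exceeding $\min\{1,\max_{i\in F}p_i\}$. For each
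member $S$ of weight at most $1+\delta$, find by binary search the highest
level attainable on one battlefield of $F$ with $1+\delta-w(S)$ units,
possibly level zero. Record the resulting candidate.

First combine all groups and complete the result by the oversized
battlefields. This gives a candidate of value at least $V-E$ unless $f$
belongs to a class. Indeed, a light $f$ is saturated, a small $f$
contributes at most $1/N$, and the contribution of an oversized $f$ is
rounded down by at most $1/N$.

\emph{The descent.} For each class $C$, distribute its elements
independently and uniformly among the $16/\sigma$ leaves of a complete
binary tree. Let $C^v$ be the set of elements below $v$. Let
$H=O(\log N)$ be a power of two exceeding the depth of the tree, and put
$m_v=2^hH$ if $v$ has height $h$.

Suppose that $f\in C$. For the node $v$ of height $h$ on the path to $f$,
the expectation of $|I\cap C^v|$ is at most $2^h/16$. By Markov's
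inequality, with probability at least $7/8$, we have
$|I\cap C^v|\le m_v$ along the whole path and the leaf of $f$ contains no
element of $I$. We repeat the descent $O(\log(nN))$ times and consider a
repetition in which this happens.

Each node $v$ receives a list $\cM_v$ of sets disjoint from $C^v$. At the
root, combine all groups except $C$. At a leaf, complete $\cM_v$ by $C^v$.
At an inner node, discard the sets heavier than $1+\delta$, record the
most profitable remaining set as a candidate, and discard all sets whose
profit is more than $4\sigma m_v$ below its profit. For each child $v'$
with sibling $v''$, obtain $\cM_{v'}$ by merging what remains with
$\cL(C^{v''},m_v)$, using step $1/N$.

Follow the path to $f$. At the root, $\cM_v$ contains a set $S$ that
$e$-dominates $I\setminus C^v$, with $e=O(\log^2(nN)/N)$. If $S$ is not
discarded, this property passes to the next node with error $e+3/N$.
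Throughout, $e\le E-1/N$, so $S$ is never discarded for its weight.
Moreover,
\[
 p(S)\ge p(I\setminus C^v)-e\ge V-2\sigma(m_v+1)-e\ge V-4\sigma m_v-E.
\]
Hence, if $S$ is discarded for its profit, the recorded candidate has
value at least $V-E$. If we reach the leaf, then $S$ dominates $I$ with
error $e$. The optimal allocation to $f$ is at most
$1-w(I)\le1+\delta-w(S)$, so completion gives a candidate of value at
least $V-e-1/N\ge V-E$.

The merges at $v$ involve profits and weights of size $\tO(1)$ and have
$|Z_{1/N}|=O(m_vu)$. A leaf uses at most $2u$ levels. Since
$\sum_vm_vu=\tO(N)$ and $\sum_v|C^v|=\tO(|C|)$, all descents together take
$\tO(n+N\tau)=\tO(n+N^\theta)$ operations.

\emph{Restoring feasibility.} Multiply all components of the best
candidate by $1-\delta$. The result is feasible. Since
$\delta=N^{1-B}E\le E^B$, Lemma~\ref{lem:scaling} shows that its value is
at least
\[
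 (1-AE)(V-E)\ge(1-(A+2)E)V.
\]
Choose $N=O(\varepsilon^{-1}\log^2(n/\varepsilon))$ so that
$(A+2)E\le\varepsilon$.
\end{proof}

\begin{remark}\label{rem:knapsack}
The normalization and the combination of all groups apply equally to 0--1
Knapsack, after deleting the oversized items. For fixed $B\ge1$, they give
with high probability a set whose profit is at least $1-\varepsilon$ times
the optimum and whose weight is at most $1+\varepsilon^B$ times the
capacity, using $\tO(n+\varepsilon^{-1-B/2})$ operations. The results
of~\cite{CLMZ26} give the exponent $\min\{3B/2,\rho\}$ for this task. Ours
is smaller whenever $1<B<2\rho-2$.
\end{remark}

\section{Hardness of faster approximation}
\label{sec:hardness}

We use the following decision version of $(\min,+)$-convolution. A
\emph{convolution test} of length $N\ge2$ consists of integer sequences
$a,b,c$, indexed by $0,\dots,N-1$, and an integer $t$. It asks whether
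there are indices satisfying
\[
 i+j+l=N-1,\qquad a_i+b_j+c_l\le t.
\]

\begin{theorem}\label{thm:hardness}
Fix $A,B\ge1$ with $(A,B)\ne(1,1)$. There is a constant $c_0>0$ with the
following property. Given a convolution test of length $N$ in which
consecutive entries of each sequence differ by at most $N^{B-1}$, we can
construct in $O(N)$ operations an instance of \eqref{eq:problem} with $3N$
battlefields such that the value of any $(c_0/N)$-optimal allocation
determines the answer.

If $B>1$ and all entries lie in $[0,N^{B-1}]$, the instance can be chosen
uniform, with $G_i=R_i^*$ for all $i$.
\end{theorem}

\begin{proof}
The function $\psi(s)=s-\varphi(s)$ is strictly concave and vanishes at
$0$ and $1$. Hence it is positive on $(0,1)$, and $\psi(s)/s$ has a
positive limit at $0$. At $1$, the quotient $\psi(s)/(1-s)^{1/B}$ tends to
$A^{1/B}$ if $B>1$, and to $A-1>0$ if $B=1$. Thus
$\psi(s)\ge\gamma\min\{s,(1-s)^{1/B}\}$ for some $\gamma\in(0,1)$. It
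follows that
\begin{equation}\label{eq:curvature}
 w\,\varphi(x/w)\le x-\gamma\min\{x,(w-x)^{1/B}\},
 \qquad w\ge1,\quad0\le x\le w.
\end{equation}

Subtract from each sequence its minimum and adjust $t$. The entries now
lie in $[0,N^B]$, and we may assume that $0\le t\le3N^B$. Let $\eta>0$ be
sufficiently small in terms of $A$ and $B$, and put
\[
 h=\frac1{100N},\qquad \zeta=\frac{\eta}{N^B},\qquad
 \xi=100\eta,\qquad
 \Delta=\frac{\gamma\zeta^{1/B}}4=\frac{\gamma\eta^{1/B}}{4N}.
\]
For each index $i$, create three battlefields, with profits $5+hi$,
$6+hi$, and $8+hi$. Their weights exceed their profits by $\zeta a_i$,
$\zeta b_i$, and $\zeta c_i$, respectively. Set
\[
 T=19+h(N-1),\qquad R=T+\zeta t.
\]
If the answer to the test is positive, the corresponding three
battlefields can be saturated, and $V\ge T$. Suppose that the answer is
negative. We show that $V\le T-\Delta$.

Consider a set $S$ with $|w(S)-R|<1/4$. It has at most three elements, and
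the only way to write $19$ as a sum of terms from $\{5,6,8\}$ is $5+6+8$.
Hence $S$ has one battlefield of each kind. Let $i,j,l$ be their indices
and put $d=i+j+l-(N-1)$. We can reach the index sum $N-1$ by $|d|$ unit
changes, so $a_i+b_j+c_l\ge t+1-N^{B-1}|d|$. Since
$\zeta N^{B-1}=\xi h$, we obtain
\begin{equation}\label{eq:triple}
 p(S)=T+hd,\qquad w(S)-R\ge hd-\xi h|d|+\zeta.
\end{equation}

Take an optimal allocation that uses all $R$ units, saturates a set $I$,
and assigns $x\in[0,w_f)$ units to one further battlefield $f$. Put
$y=w_f-x$. All profits are at most the corresponding weights. There are
three cases.

If $x,y\ge1/4$, then \eqref{eq:curvature} gives
\[
 V\le R-\gamma/4\le T+3\eta-\gamma/4\le T-\Delta.
\]

If $x<1/4$, apply \eqref{eq:triple} to $S=I$, whose weight is $R-x$. It
gives $d\le-1$ and $x\le(1+\xi)h|d|$. By \eqref{eq:curvature},
\[
 V\le T-h|d|+(1-\gamma)x\le T-\gamma h/2\le T-\Delta.
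\]

If $y<1/4$, apply \eqref{eq:triple} to $S=I\cup\{f\}$, whose weight is
$R+y$. Using \eqref{eq:curvature}, $p_f/w_f\ge1-\eta$, and
$y\le y^{1/B}$, we get
\[
 V\le T+hd-(1-\eta)(y+\gamma y^{1/B})
 \le T+hd-\frac y{1-\xi}-\frac{\gamma y^{1/B}}4.
\]
For $d\le-1$, this is at most $T-h\le T-\Delta$. For $d\ge0$, we have
$y\ge(1-\xi)hd+\zeta$, so it is at most $T-\gamma\zeta^{1/B}/4=T-\Delta$.

Now suppose that $B>1$ and that the entries are at most $N^{B-1}$. Raise
every profit to the corresponding weight. This multiplies each loss
function by a factor between $1$ and $1+\eta/(5N)$. Since $V<20$, the
optimum increases by at most $4\eta/N$. For small $\eta$, this is at most
$\Delta/2$, because $B>1$.

In both constructions, $V\ge T$ for a positive answer and
$V\le T-\Delta/2$ for a negative one. As $T<20$, the value of a
$(\Delta/40)$-optimal allocation exceeds $T-\Delta/2$ precisely when the
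answer is positive.
\end{proof}

Consequently, an approximation algorithm using
$\tO((n+1/\varepsilon)^{\theta'})$ operations, with $\theta'\ge1$, solves
the corresponding convolution tests in $\tO(N^{\theta'})$ operations. For
entries bounded by $N^{B-1}$, the standard algorithm uses the fast Fourier
transform and takes $\tO(N^B)$ operations; see~\cite{FJX}. For differences
bounded by $N^{B-1}$, adding a linear function makes the sequences
monotone with range $O(N^B)$, and the algorithm of~\cite{BDP} takes
$\tO(N^{1+B/2})$ operations. For $B\le1.8$, we know of no published
algorithm with a smaller exponent for either test. In this range, any
improvement of the exponents in Theorem~\ref{thm:main}, even for a single
strictly convex model, would therefore give a new convolution algorithm.
The exception is the uniform case with $B=1$, where our bound is already
near-linear.

\section{Applications to combat models}
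\label{sec:applications}

Table~\ref{tab:models} applies Theorem~\ref{thm:main} to the strictly
convex power-law models named in \cite[Section~5]{SS}. When $A=B$, the
exchange ratio equals $(r/g)^{1/B}$. In this case, an instance is uniform
exactly when the relative effectiveness of the armies is the same on all
battlefields.

\begin{table}[htbp]
\centering
\caption{The exponent $\theta$ in the bound
$\tO(n+\varepsilon^{-\theta})$, for $\rho=1.961$.}
\label{tab:models}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\hline
Model&$(A,B)$&General&Uniform\\
\hline
Mixed, regular army allocates&$(2,1)$&$3/2$&$1$\\
Osipov&$(3/2,3/2)$&$7/4$&$3/2$\\
Classical Lanchester&$(2,2)$&$1.961$&$1.961$\\
Mixed, guerrillas allocate&$(1,2)$&$1.961$&$1.961$\\
\hline
\end{tabular}
\end{table}

The first and last rows describe the two sides of the same conflict. The
normalized loss functions used in~\cite{SS} to prove their NP-hardness are
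$x^2/q$ for the regular army and $q-\sqrt{q^2-qx}$ for the guerrillas,
where $q$ is the threshold. For the first family,
$\tO(n+1/\varepsilon)$ operations suffice. By
Theorem~\ref{thm:hardness}, the second family encodes every convolution
test of length $N$ with entries in $[0,N]$, and so does the classical
Lanchester model with $r=g$. For these tests, we know of no algorithm with
an exponent below $1.9$.

\end{document}
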